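# On the Maximum BICM Capacity of the AWGN Channel at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of bit-interleaved coded modulation (BICM) with independent bits is maximized over the input alphabet, the labeling, the number of bits and the bit probabilities. The channel is the additive white Gaussian noise (AWGN) channel of fixed dimension $N$, at low signal-to-noise ratio (SNR) $s$ per dimension. Agrell and Alvarado showed that the constellations that are optimal to first order in $s$ are the zero-mean linear projections of a hypercube. We show that the maximum equals $NJ(s)+\exp(-(t_*^2+o(1))/(2s))$, where $J$ is the mutual information of binary antipodal signaling and $t_*\approx1.1239$ is the root of an explicit equation. The $N$-dimensional hypercube is therefore optimal to every order in $s$, although it is not exactly optimal. Under the peak constraint $\|\boldsymbol X\|\le t/\sqrt s$ and for small $s$, it is the only optimal constellation if $t<t_*$, and it is suboptimal if $t>t_*$. We also characterize the fixed constellations that are second-order optimal. Finally, the conjectured first-order optimality of the folded binary code among labelings of $M$-ary phase shift keying (PSK) is disproved for every $M=2^m\ge16$.

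## I. Introduction

BICM connects a binary code to a nonbinary modulator through an interleaver, and its receiver computes one metric for each bit of a symbol. It was proposed by Zehavi [1]. Caire, Taricco and Biglieri [2] measured its performance by the sum of the bitwise mutual informations, now called the BICM capacity. This quantity depends on the labeling, and its maximization over constellations is not a convex problem.

Most analytical results on this maximization concern the wideband regime of Verdú [3]. Martinez *et al.* [4] computed the first two Taylor coefficients of the BICM capacity for uniform inputs and found that Gray labeling can miss the Shannon limit of $-1.59$ dB. Stierstorfer and Fischer [5] showed that pulse amplitude modulation (PAM) with the natural labeling attains it. Agrell and Alvarado [6] then proved that a uniform constellation attains the limit if and only if it is a linear projection of a hypercube. In [7] they extended this to independent bits with arbitrary probabilities, and concluded that probabilistic shaping adds nothing at first order. Guillén i Fàbregas and Martinez [8] obtained second-order optimality by shaping a Gray-labeled square constellation until only four points remain. The second-order problem and the problem at positive rates are left open in [6].

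The expansions in [4]–[7] concern a constellation that is held fixed while the SNR tends to zero. They do not determine the maximum BICM capacity $\mathsf C^{\rm BI}(s)$ beyond the orders at which it meets the AWGN capacity. The best constellation may change with $s$, and it may contain more and more bits, or very rare symbols of very large amplitude.

In this paper we allow all of this. For the AWGN channel of fixed dimension $N$ and independent bits, we prove that

$$\mathsf C^{\rm BI}(s)=NJ(s)+\exp\Big(-\frac{t_*^2+o(1)}{2s}\Big),\qquad s\to0. \tag{1}$$

This determines every coefficient of the low-SNR expansion of $\mathsf C^{\rm BI}$, together with the exponent of the remainder. The converse is a quantitative form of the hypercube theorem of [6], [7], with constants that depend neither on the number of bits nor on their probabilities. The matching construction uses one strongly biased extra bit. We also give counterexamples to the conjecture of [6] on labelings of PSK.

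Unlike the first-order results of [6], [7], our results on $\mathsf C^{\rm BI}$ do not cover fading. They also do not bound the rates obtained with dependent bits [9] or with other random-coding ensembles [10]. Bounding mutual information through a trial output density is a standard method, see [11]. The Hadamard expansion is used as in [6], [7]. The four-point argument in Lemma 10 resembles direct-sum testing [12], and its conclusion is in the spirit of [13].

## II. Preliminaries

### A. Notation Convention

Logarithms are natural and rates are in nats. Vectors are boldface, $\varphi$ is the standard Gaussian density, and $D(\cdot\|\cdot)$ is relative entropy. For an event $F$, we write $\mathbb E[A;F]=\mathbb E[A\,1_F]$. The notation $A\lesssim A'$ means $A\le CA'$ for a constant $C$ that depends neither on $s$ nor on the constellation. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to0$.

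### B. Constellations and System Model

A *constellation* $\Omega$ consists of a number $m\ge1$, independent nonconstant bits $\boldsymbol B=(B_1,\dots,B_m)\in\{\pm1\}^m$ with arbitrary probabilities, and a mapper $\Phi:\{\pm1\}^m\to\mathbb R^N$. The mapper specifies both the alphabet and the labeling, and it need not be one-to-one. The channel is

$$\boldsymbol Y=\boldsymbol X+\boldsymbol Z,\qquad \boldsymbol X=\Phi(\boldsymbol B),\qquad \mathbb E\|\boldsymbol X\|^2\le Ns, \tag{2}$$

where $\boldsymbol Z$ is standard Gaussian and independent of $\boldsymbol B$. In the notation of [6], $s=2\,\mathsf{SNR}/N$. The density of $\boldsymbol Y$ is denoted by $p$.

We call $\Omega$ a *hypercube* if $\boldsymbol X=\sqrt s\sum_{i=1}^NB_{k_i}\boldsymbol e_i$ for $N$ distinct equiprobable bits and an orthonormal basis $(\boldsymbol e_i)$. For $N=1$ this is antipodal signaling, and for $N=2$ it is Gray-labeled 4-PSK.

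### C. The Hadamard Expansion

Let $\tilde B_k$ be $B_k$ standardized to zero mean and unit variance. The products of distinct $\tilde B_k$ form an orthonormal basis, so every vector-valued function of the bits has a unique expansion

$$\boldsymbol\xi=\sum_{\mathcal A\subseteq\{1,\dots,m\}}\hat{\boldsymbol\xi}_{\mathcal A}\prod_{k\in\mathcal A}\tilde B_k. \tag{3}$$

The first-order condition of [6], [7] says that only sets with $|\mathcal A|=1$ occur in the expansion of $\boldsymbol X$.

## III. Capacity of BICM Systems

### A. BICM Capacity

The BICM capacity and the maximum BICM capacity are

$$\mathsf I^{\rm BI}_\Omega=\sum_{k=1}^mI(B_k;\boldsymbol Y),\qquad \mathsf C^{\rm BI}(s)=\sup_\Omega\mathsf I^{\rm BI}_\Omega, \tag{4}$$

where the supremum is over all constellations satisfying (2), with any $m$. The AWGN capacity is $\mathsf C^{\rm AW}(s)=\frac N2\log(1+s)$. A hypercube has BICM capacity $NJ(s)$, where $J(s)=s-\mathbb E\log\cosh(s+\sqrt sZ)$. Taylor expansion gives

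$$\mathsf C^{\rm AW}(s)-NJ(s)=N\Big(\frac{s^4}{12}-\frac{s^5}3\Big)+O(s^6). \tag{5}$$

### B. The Loss of Bitwise Decoding

Since the bits are independent,

$$\mathsf I^{\rm BI}_\Omega=I(\boldsymbol X;\boldsymbol Y)-T,\qquad T=\mathbb E\,\tau(\boldsymbol Y), \tag{6}$$

where $\tau(\boldsymbol y)=\sum_kH(B_k|\boldsymbol Y=\boldsymbol y)-H(\boldsymbol B|\boldsymbol Y=\boldsymbol y)$. A *split* is a partition of the bits into two groups $U$ and $V$. Subadditivity of entropy gives, for every split,

$$\tau(\boldsymbol y)\ge I(U;V|\boldsymbol Y=\boldsymbol y). \tag{7}$$

Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent copies of $(U,V)$. For a function $\boldsymbol\xi$ of the bits, put $\boldsymbol\xi_{jl}=\boldsymbol\xi(U_j,V_l)$ and

$$\boldsymbol A_\xi=\boldsymbol\xi_{11}+\boldsymbol\xi_{22}-\boldsymbol\xi_{12}-\boldsymbol\xi_{21},\qquad R_\xi=\|\boldsymbol\xi_{11}-\boldsymbol\xi_{22}\|^2-\|\boldsymbol\xi_{12}-\boldsymbol\xi_{21}\|^2.$$

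Both vanish exactly when the four points form a rectangle, possibly degenerate.

**Lemma 1 (Rectangles).** For every constellation and every split,

$$\mathbb E\Big[\|\boldsymbol A_X\|^2+R_X^2;\ \max_{j,l}\|\boldsymbol X_{jl}\|\le1\Big]\lesssim T.$$

*Proof.* Fix $\boldsymbol y$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with entries $f_{uv}=[P(u)P(v)\varphi(\boldsymbol y-\Phi(u,v))]^{1/2}$. Then $\sum_j\sigma_j^2=p(\boldsymbol y)$. Compare this matrix with the rank-one matrix $[p(\boldsymbol y)P(u|\boldsymbol y)P(v|\boldsymbol y)]^{1/2}$. Relative entropy dominates squared Hellinger distance, so (7) gives $\sum_{j\ge2}\sigma_j^2\le p(\boldsymbol y)\tau(\boldsymbol y)$. Hence

$$\sum_{u,u',v,v'}(f_{uv}f_{u'v'}-f_{uv'}f_{u'v})^2=4\sum_{i<j}\sigma_i^2\sigma_j^2\le4p(\boldsymbol y)^2\tau(\boldsymbol y).$$

Integrate over $\boldsymbol y$, using $p\le(2\pi)^{-N/2}$ and

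$$\sqrt{\varphi(\boldsymbol y-\boldsymbol x)\varphi(\boldsymbol y-\boldsymbol x')}=e^{-\|\boldsymbol x-\boldsymbol x'\|^2/8}\,\varphi\big(\boldsymbol y-\tfrac{\boldsymbol x+\boldsymbol x'}2\big).$$

With $w=e^{-\|\boldsymbol X_{11}-\boldsymbol X_{22}\|^2/8}$ and $w'=e^{-\|\boldsymbol X_{12}-\boldsymbol X_{21}\|^2/8}$, the result is

$$\mathbb E\Big[(w-w')^2+2ww'\big(1-e^{-\|\boldsymbol A_X\|^2/16}\big)\Big]\le2^{2+N/2}\,T.$$

When the four points lie in the unit ball, the integrand is at least a constant times $R_X^2+\|\boldsymbol A_X\|^2$. ∎

### C. Two Reference Output Densities

Let $g$ be the $\mathcal N(\boldsymbol 0,(1+s)\mathbb I)$ density. Given an orthonormal basis $(\boldsymbol e_i)$, write $y_i=\langle\boldsymbol e_i,\boldsymbol y\rangle$, and let

$$q(\boldsymbol y)=\varphi(\boldsymbol y)\prod_{i=1}^Ne^{-s/2}\cosh(\sqrt s\,y_i)$$

be the output density of the corresponding hypercube. For $\bar p\in\{g,q\}$,

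$$I(\boldsymbol X;\boldsymbol Y)=\mathbb E\,D\big(\varphi(\cdot-\boldsymbol X)\,\|\,\bar p\big)-D(p\|\bar p). \tag{8}$$

The choice $\bar p=g$ gives

$$\mathsf C^{\rm AW}(s)-\mathsf I^{\rm BI}_\Omega\ge T+D(p\|g), \tag{9}$$

with equality if $\mathbb E\|\boldsymbol X\|^2=Ns$. For the choice $\bar p=q$, define

$$\psi(u)=\tfrac12u^2-\log\cosh u.$$

**Lemma 2.** For $0<s\le1$ there is a function $\kappa$ on $\mathbb R$ with

$$\kappa(x)\le\min\Big\{\frac{s^2}{12}(x^2-s)^2,\ \psi(\sqrt s\,x)+s\Big\} \tag{10}$$

such that, for every constellation satisfying (2) and every orthonormal basis,

$$\mathsf I^{\rm BI}_\Omega-NJ(s)\le\sum_{i=1}^N\mathbb E\,\kappa(X_i)-T-D(p\|q). \tag{11}$$

*Proof.* The function $h(x)=\mathbb E\log\cosh(\sqrt s(x+Z))$ is even, with $0\le h''\le s$ and $|h''''|\le2s^2$. Write $h(x)=\Lambda(x^2)$. Then

$$\Lambda'(x^2)=\frac12\int_0^1h''(ux)\,du,\qquad \Lambda''(x^2)=\frac14\int_0^1\!\!\int_0^1u^2h''''(uvx)\,du\,dv,$$

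so $0\le\Lambda'\le s/2$ and $|\Lambda''|\le s^2/6$. Put

$$\kappa(x)=\Lambda(s)+\Lambda'(s)(x^2-s)-\Lambda(x^2).$$

Taylor's theorem gives the first bound in (10). The second follows from $\Lambda(s)\le s$ and Jensen's inequality $h(x)\ge\log\cosh(\sqrt s\,x)$.

A coordinate with value $x$ contributes

$$\tfrac12(x^2+s)-h(x)=J(s)+\big(\tfrac12-\Lambda'(s)\big)(x^2-s)+\kappa(x)$$

to the first divergence in (8). The coefficient of $x^2-s$ is nonnegative, so (2) and (6) give (11). ∎

**Lemma 3.** Let $\bar p\in\{g,q\}$, let $\bar{\boldsymbol X}$ be the Gaussian or hypercube input that produces it, and let $\bar D=D(p\|\bar p)$.

(i) For all $\boldsymbol\omega$, $\ \big|\mathbb Ee^{\mathrm i\langle\boldsymbol\omega,\boldsymbol X\rangle}-\mathbb Ee^{\mathrm i\langle\boldsymbol\omega,\bar{\boldsymbol X}\rangle}\big|\le e^{\|\boldsymbol\omega\|^2/2}\sqrt{2\bar D}$.

(ii) For $\lambda>e$, $\ \Pr\{p(\boldsymbol Y)\ge\lambda\bar p(\boldsymbol Y)\}\le\bar D/(\log\lambda-1)$.

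(iii) For $0<\eta<1$, $s\le\eta/4$ and $\rho>0$,

$$\mathbb E\big[\|\boldsymbol X\|^2;\|\boldsymbol X\|\ge\rho\big]\le C_{N,\eta}\big(\bar D+e^{-(1-\eta)\rho^2/2}\big).$$

*Proof.* Item (i) is Pinsker's inequality applied to $e^{\mathrm i\langle\boldsymbol\omega,\boldsymbol y\rangle}$. For (ii), write $\bar D=\int(p\log(p/\bar p)-p+\bar p)$. The integrand is nonnegative, and it is at least $p(\log\lambda-1)$ where $p\ge\lambda\bar p$.

For (iii), let $f(\boldsymbol y)=\frac\eta4\|\boldsymbol y\|^21\{\|\boldsymbol y\|\ge\rho\}$. Given $\boldsymbol X$, we have $\|\boldsymbol Y\|\ge\|\boldsymbol X\|$ with probability at least $1/2$. The left side is therefore at most $(8/\eta)\mathbb Ef(\boldsymbol Y)$. The variational formula for relative entropy gives $\mathbb Ef(\boldsymbol Y)\le\bar D+\int\bar p\,(e^f-1)$. Both reference densities satisfy $\bar p(\boldsymbol y)\le\varphi(\boldsymbol y)e^{s\|\boldsymbol y\|^2/2}$. Thus the last integral is at most $e^{-(1-\eta)\rho^2/2}\int e^{-\eta\|\boldsymbol y\|^2/8}d\boldsymbol y$. ∎

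## IV. Optimal Constellations for BICM at Low SNR

### A. The Maximum BICM Capacity

Let $\ell(u)=\log(1+e^{-2|u|})$. On $[0,\infty)$, $\psi$ increases from $0$ to $\infty$ and $\ell$ decreases. Hence

$$\psi(t_*)=\ell(t_*) \tag{12}$$

has a unique positive root, $t_*\approx1.1239$.

Informally, (12) balances a gain against a loss. Suppose that a very rare symbol of amplitude $t/\sqrt s$ is added to antipodal signaling. Per unit probability, it gains $\psi(t)$ in mutual information after its energy has been paid for. The demapper of the sign bit attributes the large output to noise and remains unsure of the sign, which costs $\ell(t)$. The converse below shows that no use of further bits or dimensions makes a smaller $t$ profitable.

We measure the distance from a constellation to the hypercubes by

$$\delta(\Omega)^2=\min\Big\{\mathbb E\Big\|\frac{\boldsymbol X}{\sqrt s}-\sum_{i=1}^NB_{k_i}\boldsymbol e_i\Big\|^2+\sum_{i=1}^N(\mathbb EB_{k_i})^2\Big\}. \tag{13}$$

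The minimum is over distinct indices $k_i$ and orthonormal bases, and it is $\infty$ if $m<N$.

**Theorem 4 (Converse).** Fix $N\ge1$, $K>0$ and $0<t<t_*$. There are $c,s_0>0$, depending only on $N,K,t$, such that for $0<s<s_0$ every constellation satisfying (2) obeys

$$\mathsf I^{\rm BI}_\Omega\le NJ(s)-\min\{c\,s^3\delta(\Omega)^2,\ Ks^4\}+e^{-t^2/(2s)}. \tag{14}$$

The last term can be omitted if $\|\boldsymbol X\|\le t/\sqrt s$ always holds.

*Proof.* See Appendix B. ∎

**Theorem 5 (Achievability).** Fix $N\ge1$ and $t>t_*$. For all sufficiently small $s$, there is a constellation satisfying (2), with $m=N+1$ and $\|\boldsymbol X\|\le t/\sqrt s$, such that

$$\mathsf I^{\rm BI}_\Omega\ge NJ(s)+e^{-t^2/(2s)}.$$

*Proof.* See Appendix C. ∎

**Theorem 6 (Maximum BICM capacity).** For the channel (2) with fixed $N$ and independent bits, $\mathsf C^{\rm BI}(s)>NJ(s)$ for all sufficiently small $s$, and

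$$\lim_{s\to0}\ s\log\big(\mathsf C^{\rm BI}(s)-NJ(s)\big)=-\frac{t_*^2}2\approx-0.6316.$$

In particular, $\mathsf C^{\rm BI}(s)=NJ(s)+O(s^n)$ for every $n$, and

$$\mathsf C^{\rm AW}(s)-\mathsf C^{\rm BI}(s)=N\Big(\frac{s^4}{12}-\frac{s^5}3\Big)+O(s^6).$$

*Proof.* Let $t\uparrow t_*$ in Theorem 4 and $t\downarrow t_*$ in Theorem 5, and use (5). ∎

The exponent is the same in every fixed dimension. The two theorems also give a sharp threshold for peak-limited transmitters.

**Corollary 7 (Peak threshold).** Fix $N$ and $t>0$, and add the constraint $\|\boldsymbol X\|\le t/\sqrt s$ to (2). If $t<t_*$, then for all sufficiently small $s$ the maximum BICM capacity is exactly $NJ(s)$, and only hypercubes attain it. If $t>t_*$, it exceeds $NJ(s)$ for all sufficiently small $s$.

### B. Fixed Constellations

In the setting of [6], [7], the constellation is only rescaled as $s$ changes. The first-order characterization then continues as follows.

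**Corollary 8.** Let $\boldsymbol X=\sqrt s\,\boldsymbol\xi$, where the bits and the function $\boldsymbol\xi$ do not depend on $s$ and $\mathbb E\|\boldsymbol\xi\|^2=N$.

(i) $\mathsf C^{\rm AW}(s)-\mathsf I^{\rm BI}_\Omega=o(s^2)$ if and only if $\boldsymbol\xi=\sum_{i=1}^N\tilde B_{k_i}\boldsymbol e_i$ for distinct bits and an orthonormal basis.

(ii) $\mathsf C^{\rm AW}(s)-\mathsf I^{\rm BI}_\Omega=O(s^4)$ if and only if $\Omega$ is a hypercube.

*Proof.* If the gap is $o(s^2)$, then so are $T$ and $D(p\|g)$, by (9). Lemma 1 forces $\boldsymbol A_\xi=\boldsymbol 0$ and $R_\xi=0$ for every split. Lemma 3(i) forces zero mean and identity covariance. Lemma 10 in Appendix A, applied to this fixed $\boldsymbol\xi$, gives the stated form.

Conversely, this form has $T=0$. Each coordinate is a finitely supported input of unit variance, and such an input has mutual information $s/2-s^2/4+o(s^2)$ [14]. This proves (i).

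In (ii), sufficiency is (5). For necessity, Theorem 4 with a large $K$ gives $\delta(\Omega)^2=O(s)$, while $\delta(\Omega)$ does not depend on $s$. ∎

## V. Labelings for PSK

For equiprobable bits and unit symbol energy, the first-order coefficient of the BICM capacity, divided by that of the AWGN capacity, is $\alpha=\sum_k\|\mathbb E[B_k\boldsymbol X]\|^2$ [6]. The hypercube theorem implies $\alpha<1$ for $M$-PSK with $M=2^m>4$. For the folded binary code (FBC), it is shown in [6, Sec. V-C] that

$$\alpha_{\rm FBC}=\frac4{M^2\sin^2(\pi/M)}\Big(1+\sum_{k=2}^m\tan^2\frac\pi{2^k}\Big). \tag{15}$$

The FBC was found there to be optimal for $M=8$ and conjectured to be optimal for all $m\ge2$. We construct a different labeling with the same coefficient and improve it by one swap. Swaps are a familiar way of improving index assignments [15].

**Theorem 9.** For every $M=2^m\ge16$, some labeling of equiprobable $M$-PSK has $\alpha>\alpha_{\rm FBC}$.

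*Proof.* Call the bits $B',B'',C_0,\dots,C_{m-3}\in\{\pm1\}$. The angle $\vartheta=\frac\pi M\sum_k2^kC_k$ takes each odd multiple of $\pi/M$ in $(-\pi/4,\pi/4)$ once. Let $\vartheta'$ be the same sum with $C_0$ and $C_{m-3}$ interchanged. Then

$$\boldsymbol X=\begin{cases}(B'\cos\vartheta,\ \sin\vartheta),&B'=B'',\\(\sin\vartheta',\ B'\cos\vartheta'),&B'\ne B''\end{cases}$$

is a one-to-one labeling of $M$-PSK. By independence,

$$h:=\mathbb E\cos\vartheta=\prod_{k=0}^{m-3}\cos\frac{2^k\pi}M=\frac{2\sqrt2}{M\sin(\pi/M)},\qquad \mathbb E[C_k\sin\vartheta]=h\tan\frac{2^k\pi}M.$$

We have $\mathbb E[B'\boldsymbol X]=\frac h2(1,1)$, $\mathbb E[B''\boldsymbol X]=\frac h2(1,-1)$ and $\mathbb E[C_k\boldsymbol X]=\frac12\mathbb E[C_k(\sin\vartheta',\sin\vartheta)]$. Therefore

$$\alpha=h^2\Big(1+\frac12\sum_{k=0}^{m-3}\tan^2\frac{2^k\pi}M\Big)=\alpha_{\rm FBC}.$$

Now swap the labels of the points at angles $\omega\pm\pi/M$, where $\omega=\pi/4-2\pi/M$. These labels differ only in $C_0$, so only $\mathbb E[C_0\boldsymbol X]=\frac h2(\tan\frac\pi8,\tan\frac\pi M)$ changes. Its increment is $\frac4M\sin\frac\pi M\,(\sin\omega,-\cos\omega)$, and hence $\alpha$ changes by

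$$\frac{8\sqrt2}{M^2}\Big(\tan\frac\pi8\sin\omega-\tan\frac\pi M\cos\omega+\sqrt2\sin^2\frac\pi M\Big). \tag{16}$$

For $M=16$, the bracket exceeds $0.158-0.184+0.053>0$. For $M\ge32$, it exceeds $0.158-\tan(\pi/32)>0$. ∎

For 16-PSK, the coefficient rises from about $0.9077$ to about $0.9090$. We do not claim that the new labelings are optimal.

## VI. Conclusions

On the AWGN channel of fixed dimension with independent bits, the hypercube attains the maximum BICM capacity to all orders in the SNR, even against constellations that vary with the SNR. Shaping gives a positive but exponentially small gain. Its exponent is attained by a 4-PAM alphabet in one dimension whose outer points are rarely used.

The proofs give no explicit value of $s_0$, and they do not settle the case $t=t_*$ of Corollary 7. The corresponding problem with fading and the best labeling of $M$-PSK for $M\ge16$ are also not determined here.

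## Appendix A: Auxiliary Lemmas

**Lemma 10.** Let $\boldsymbol\xi$ be an $\mathbb R^N$-valued function of independent bits, where the function and the bits may depend on $s$. Suppose that $\mathbb E\|\boldsymbol\xi\|^4\lesssim1$, $\mathbb E\boldsymbol\xi=o(1)$ and $\operatorname{cov}\boldsymbol\xi=\mathbb I+o(1)$. Suppose also that $\boldsymbol A_\xi$ and $R_\xi$ tend to zero in probability, uniformly over splits. Put $\boldsymbol v_k=\hat{\boldsymbol\xi}_{\{k\}}$. Then, for small $s$ and after renumbering the bits,

$$\mathbb E\Big\|\boldsymbol\xi-\sum_{i=1}^N\tilde B_i\boldsymbol v_i\Big\|^2=o(1),$$

the Gram matrix of $\boldsymbol v_1,\dots,\boldsymbol v_N$ is $\mathbb I+o(1)$, and $\Pr\{B_i=\pm1\}\gtrsim1$ for $i\le N$.

*Proof.* For a split, write $\boldsymbol\xi=\mathbb E\boldsymbol\xi+\boldsymbol\xi_U+\boldsymbol\xi_V+\boldsymbol\xi_{UV}$. Here $\boldsymbol\xi_U=\mathbb E[\boldsymbol\xi|U]-\mathbb E\boldsymbol\xi$, and $\boldsymbol\xi_V$ is defined likewise. All terms are bounded in $L^4$. Orthogonality gives $\mathbb E\|\boldsymbol A_\xi\|^2=4\mathbb E\|\boldsymbol\xi_{UV}\|^2$, and this is $o(1)$ by uniform integrability.

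It follows that $R_\xi$ differs by $o(1)$ in $L^1$ from

$$4\big\langle\boldsymbol\xi_U(U_1)-\boldsymbol\xi_U(U_2),\ \boldsymbol\xi_V(V_1)-\boldsymbol\xi_V(V_2)\big\rangle.$$

This inner product is bounded in $L^4$, because its two factors are independent. It therefore tends to zero in $L^2$, which means that $\operatorname{trace}(\operatorname{cov}\boldsymbol\xi_U\operatorname{cov}\boldsymbol\xi_V)=o(1)$. By (3), this trace is at least $\sum_{k\in U,\,l\in V}\langle\boldsymbol v_k,\boldsymbol v_l\rangle^2$.

Average over a uniformly random split. A set of at least two bits meets both groups with probability at least $1/2$, so

$$\sum_{|\mathcal A|\ge2}\|\hat{\boldsymbol\xi}_{\mathcal A}\|^2=o(1),\qquad\sum_{k\ne l}\langle\boldsymbol v_k,\boldsymbol v_l\rangle^2=o(1).$$

Thus $\sum_k\boldsymbol v_k\boldsymbol v_k^{\rm T}=\mathbb I+o(1)$. Put $a_k=\|\boldsymbol v_k\|^2$. The norm of this matrix, its trace and the trace of its square give

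$$\max_ka_k\le1+o(1),\qquad \sum_k a_k=N+o(1),\qquad \sum_k a_k^2=N+o(1).$$

Consequently, $\sum_k\min\{a_k,|1-a_k|\}\le2\sum_ka_k|1-a_k|=o(1)$. Exactly $N$ of the $a_k$ are therefore $1+o(1)$, and the others sum to $o(1)$. This proves the first two claims.

Finally, $\tilde B_i\boldsymbol v_i=\mathbb E[\boldsymbol\xi|B_i]-\mathbb E\boldsymbol\xi$ is bounded in $L^4$. The last claim follows from $\mathbb E\tilde B_i^4=(\Pr\{B_i=1\}\Pr\{B_i=-1\})^{-1}-3$. ∎

**Lemma 11.** Let $\boldsymbol X$ take finitely many values, all of norm at least $\rho>0$. Let $p$ be the density of $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$, and let $f=\log(p/\varphi)$. For every interval $\mathcal J$ of length $\lambda$,

$$\Pr\{f(\boldsymbol Y)\in\mathcal J\}\le(\lambda+\sqrt N)/\rho.$$

*Proof.* We have $\nabla f(\boldsymbol y)=\mathbb E[\boldsymbol X|\boldsymbol Y=\boldsymbol y]$, so $\mathbb E\|\nabla f(\boldsymbol Y)-\boldsymbol X\|^2\le\mathbb E\|\boldsymbol Y-\boldsymbol X\|^2=N$. Let $G(x)\in[0,\lambda]$ be the length of $\mathcal J\cap(-\infty,x]$, and let $\boldsymbol n=\boldsymbol X/\|\boldsymbol X\|$. The function $G\circ f$ is Lipschitz. Gaussian integration by parts, given $\boldsymbol X$, yields

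$$\mathbb E\big[\langle\nabla f(\boldsymbol Y),\boldsymbol n\rangle;\ f(\boldsymbol Y)\in\mathcal J\big]=\mathbb E\big[G(f(\boldsymbol Y))\langle\boldsymbol Z,\boldsymbol n\rangle\big]\le\lambda.$$

The left side is at least $\rho\Pr\{f(\boldsymbol Y)\in\mathcal J\}-\sqrt N$. ∎

**Lemma 12.** Let $L(u)=\min\{\log\cosh u,\ \ell(u)\}$ and $0<b<t_*$. There is $\gamma=\gamma(b)\in(0,1)$ such that

$$\psi(u_i)\le(1-\gamma)\frac{u_i^2}{\|\boldsymbol u\|^2}L(u_i)\qquad\text{whenever }0<\|\boldsymbol u\|\le b.$$

*Proof.* Assume $u_i\ne0$ and put $Q=\|\boldsymbol u\|^2\psi(u_i)/u_i^2$. The ratio $\psi(u)/u^2$ increases with $|u|$, because $(\tanh u)/u$ decreases. Hence $Q\le\psi(b)\le(\psi(b)/\ell(b))\,\ell(u_i)$.

Also, $\psi(u)\le u^4/12$ and $b^2<3/2$. These give $Q\le u_i^2/8$ and $\log\cosh u_i\ge3u_i^2/8$. Take $1-\gamma=\max\{1/3,\ \psi(b)/\ell(b)\}$. ∎

## Appendix B: Proof of Theorem 4

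Fix $b\in(t,t_*)$. We may assume that $\mathsf I^{\rm BI}_\Omega\ge NJ(s)-Ks^4$, since otherwise there is nothing to prove. All estimates below, including the $o(1)$ terms, are uniform over such constellations. Constants may depend on $N,K,t,b$.

The aim is to choose the basis in (11) so that $T+D(p\|q)$ pays for the term $\sum_i\mathbb E\kappa(X_i)$, except for symbols of norm above $b/\sqrt s$.

### A. The Dominant Bits

By (5) and (9), $T+D(p\|g)\lesssim s^4$. Lemma 3(i) gives

$$\mathbb Ee^{\mathrm i\langle\boldsymbol\omega,\boldsymbol X\rangle}=1-\tfrac s2\|\boldsymbol\omega\|^2+O(s^2),\qquad\|\boldsymbol\omega\|\le2.$$

Since $(1-\cos u)^2=\frac32-2\cos u+\frac12\cos2u$, we get $\mathbb E(1-\cos\langle\boldsymbol\omega,\boldsymbol X\rangle)^2\lesssim s^2$ for $\|\boldsymbol\omega\|\le1$. Averaging over $\boldsymbol\omega$ in the unit ball gives $\mathbb E\min\{1,\|\boldsymbol X\|^4\}\lesssim s^2$.

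Put $\boldsymbol\xi=s^{-1/2}\boldsymbol X\,1\{\|\boldsymbol X\|\le1\}$. Then $\mathbb E\|\boldsymbol\xi\|^4\lesssim1$ and $\Pr\{\|\boldsymbol X\|>1\}\lesssim s^2$. Expanding the sine and cosine in the characteristic function gives $\mathbb E\boldsymbol\xi=O(s)$ and $\operatorname{cov}\boldsymbol\xi=\mathbb I+O(s)$. Together with (2), this yields

$$\mathbb E\big[\|\boldsymbol X\|^4;\|\boldsymbol X\|\le1\big]\lesssim s^2,\qquad \mathbb E\big[\|\boldsymbol X\|^2;\|\boldsymbol X\|>1\big]\lesssim s^2. \tag{17}$$

By Lemma 1, outside an event of probability $O(s^2)$ the variable $s\|\boldsymbol A_\xi\|^2+s^2R_\xi^2$ has integral $O(s^4)$. Lemma 10 therefore applies and provides bits $B_1,\dots,B_N$. Below, $i$ and $j$ range over $1,\dots,N$. We will use the following *flip property*: flipping one of these bits changes the probability of a label by at most a constant factor.

### B. Choice of the Basis

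Let $\boldsymbol B_{-i}$ denote all bits other than $B_i$. We can write $\boldsymbol X=\boldsymbol c_i(\boldsymbol B_{-i})+B_i\,\boldsymbol d_i(\boldsymbol B_{-i})$. Let $\mu_i(\boldsymbol y)=\mathbb E[B_i|\boldsymbol Y=\boldsymbol y]$ and $\nu_i=\tanh^{-1}\mathbb EB_i$. Given also that $\boldsymbol B_{-i}=\boldsymbol\beta$, the posterior mean of $B_i$ is

$$\mu_i(\boldsymbol y,\boldsymbol\beta)=\tanh\big(\nu_i+\langle\boldsymbol d_i(\boldsymbol\beta),\boldsymbol y-\boldsymbol c_i(\boldsymbol\beta)\rangle\big). \tag{18}$$

Pinsker's inequality and (7) give

$$\mathbb E\big(\mu_i(\boldsymbol Y,\boldsymbol B_{-i})-\mu_i(\boldsymbol Y)\big)^2\le2T. \tag{19}$$

By Lemma 10 and the flip property, $\boldsymbol B_{-i}$ has the following property with probability $1-o(1)$: for both values of $B_i$, we have $\boldsymbol X/\sqrt s=\sum_j\tilde B_j\boldsymbol v_j+o(1)$. By (19), one such value $\boldsymbol\beta_i^0$ satisfies

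$$\int p(\boldsymbol y|\boldsymbol\beta_i^0)\big(\mu_i(\boldsymbol y,\boldsymbol\beta_i^0)-\mu_i(\boldsymbol y)\big)^2d\boldsymbol y\le4T.$$

Write $\boldsymbol c_i^0$, $\boldsymbol d_i^0$ and $\mu_i^0(\boldsymbol y)$ for the corresponding quantities. Then $\|\boldsymbol c_i^0\|\lesssim\sqrt s$ and $\boldsymbol d_i^0=\sqrt s\,(\boldsymbol v_i/\sqrt{\operatorname{var}B_i}+o(1))$.

On the ball $\mathcal B=\{\|\boldsymbol y\|\le2/\sqrt s\}$ we have $p(\boldsymbol y|\boldsymbol\beta_i^0)\gtrsim\varphi(\boldsymbol y)$. Therefore

$$\int_{\mathcal B}\varphi\,(\mu_i-\mu_i^0)^2\lesssim T. \tag{20}$$

The unit vectors $\boldsymbol n_i=\boldsymbol d_i^0/\|\boldsymbol d_i^0\|$ have pairwise inner products $o(1)$. Let $(\boldsymbol e_i)$ be their Gram–Schmidt orthonormalization. From now on, this basis defines the coordinates and the density $q$. Set

$$D=D(p\|q),\qquad S=\mathbb E\big[s\|\boldsymbol X\|^2;\sqrt s\|\boldsymbol X\|>b\big],\qquad W=T+D+S. \tag{21}$$

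We need a rough bound on $W$. Lemma 3(iii) with $\bar p=g$ gives $\mathbb E[\|\boldsymbol X\|^2;\|\boldsymbol X\|\ge s^{-1/4}]\lesssim s^4$, so $S\lesssim s^5$. By (17), $\mathbb E[\|\boldsymbol X\|^4;\|\boldsymbol X\|<s^{-1/4}]\lesssim s^{3/2}$. Use the first bound in (10) for $\|\boldsymbol X\|<s^{-1/4}$ and the second otherwise. This gives $\sum_i\mathbb E\kappa(X_i)\lesssim s^{7/2}$, and then (11) gives

$$W\lesssim s^{7/2}. \tag{22}$$

### C. Distance to the Hypercube

On $\mathcal B$ we have $q\le e^2\varphi$, and Lemma 3(ii) gives $\Pr\{p(\boldsymbol Y)\ge4q(\boldsymbol Y)\}\lesssim D$. Hence (19) and (20) imply

$$\mathbb E\big[(\mu_i(\boldsymbol Y,\boldsymbol B_{-i})-\mu_i^0(\boldsymbol Y))^2;\ \boldsymbol Y\in\mathcal B\big]\lesssim W.$$

Abbreviate $\boldsymbol d_i=\boldsymbol d_i(\boldsymbol B_{-i})$, and define

$$r_i=\langle\boldsymbol d_i^0,\boldsymbol X-\boldsymbol c_i^0\rangle-B_i\|\boldsymbol d_i^0\|^2.$$

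Condition on a label with $\|\boldsymbol X\|\le b/\sqrt s$, and restrict the noise to $\|\boldsymbol Z\|\le1$. Then $\boldsymbol Y\in\mathcal B$, and the argument of $\tanh$ in $\mu_i^0(\boldsymbol Y)$ is bounded. By (18), the arguments of $\tanh$ in the two posterior means differ by

$$\langle\boldsymbol d_i-\boldsymbol d_i^0,\boldsymbol Z\rangle+h_i,\qquad h_i=B_i(\|\boldsymbol d_i\|^2-\|\boldsymbol d_i^0\|^2)-r_i.$$

For bounded $x'$, we have $|\tanh x-\tanh x'|\gtrsim\min\{1,|x-x'|\}$. On a part of the unit ball of probability $\gtrsim1$, the noise term has the sign of $h_i$ and modulus at least $\|\boldsymbol d_i-\boldsymbol d_i^0\|/2$. The conditional mean square difference of the posterior means is therefore $\gtrsim\min\{1,\|\boldsymbol d_i-\boldsymbol d_i^0\|^2+h_i^2\}$.

If $\|\boldsymbol d_i-\boldsymbol d_i^0\|\le1$, then $|r_i|\lesssim|h_i|+\|\boldsymbol d_i-\boldsymbol d_i^0\|$. The excluded labels have probability at most $S/b^2$. We conclude that

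$$\mathbb E\min\{1,\ \|\boldsymbol d_i-\boldsymbol d_i^0\|^2+r_i^2\}\lesssim W. \tag{23}$$

The variable $r_i$ is bounded when $\|\boldsymbol X\|\le b/\sqrt s$, and $r_i^2\lesssim s\|\boldsymbol X\|^2$ otherwise. Hence also $\mathbb Er_i^2\lesssim W$.

For $j\ne i$, flipping $B_j$ changes $r_i$ by $\pm2\langle\boldsymbol d_i^0,\boldsymbol d_j\rangle$. By the flip property, $\mathbb E\langle\boldsymbol d_i^0,\boldsymbol d_j\rangle^2\lesssim W$. Combining this with (23) for the index $j$ gives $\langle\boldsymbol d_i^0,\boldsymbol d_j^0\rangle^2\lesssim W$. Thus $\langle\boldsymbol n_i,\boldsymbol n_j\rangle^2\lesssim W/s^2$, and so $\|\boldsymbol e_i-\boldsymbol n_i\|^2\lesssim W/s^2$.

Define the two-valued variable $X_i^0=\langle\boldsymbol n_i,\boldsymbol c_i^0\rangle+B_i\|\boldsymbol d_i^0\|$, which is $O(\sqrt s)$. Using (2), we obtain

$$\Delta_i:=X_i-X_i^0=\frac{r_i}{\|\boldsymbol d_i^0\|}+\langle\boldsymbol e_i-\boldsymbol n_i,\boldsymbol X\rangle,\qquad \mathbb E\Delta_i^2\lesssim\frac Ws. \tag{24}$$

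Next we locate the two values of $X_i^0$. Let $\theta=\sin X_i^0$, with values $\theta_+>\theta_-$. Then $|\sin X_i-\theta|\le|\Delta_i|$, and $|\sin^nX_i-\theta^n|\lesssim\sqrt s\,|\Delta_i|+\Delta_i^2$ for $n=2,3$. Lemma 3(i) with $\bar p=q$, together with (22) and (24), gives

$$\mathbb E\theta=O\big(\sqrt{W/s}\big),\qquad\mathbb E\theta^2=\sin^2\!\sqrt s+O(\sqrt W),\qquad\mathbb E\theta^3=O(\sqrt W).$$

The variable $\theta$ satisfies $\theta^2=(\theta_++\theta_-)\theta-\theta_+\theta_-$. Multiplying by $\theta$ and taking expectations shows that $\theta_++\theta_-=O(\sqrt W/s)$. Taking expectations in the identity itself shows that $-\theta_+\theta_-=\sin^2\!\sqrt s+O(\sqrt W)$. Solving the quadratic gives $\theta_\pm=\pm\sin\sqrt s+O(\sqrt W/s)$. With the bound on $\mathbb E\theta$, this yields

$$X_i^0=\sqrt s\,B_i+O(\sqrt W/s),\qquad \mathbb EB_i=O\big(\sqrt{W/s^3}\big),\qquad\delta(\Omega)^2\lesssim W/s^3. \tag{25}$$

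By (22), it follows that $\mathbb EB_i=o(1)$ and $\boldsymbol d_i^0=\sqrt s(\boldsymbol e_i+o(1))$. Therefore

$$\mu_i^0(\boldsymbol y)=\tanh(\sqrt s\,y_i)+o(1)\quad\text{uniformly on }\mathcal B. \tag{26}$$

### D. Symbols of Amplitude Comparable to $1/\sqrt s$

Fix $a\in(0,b)$. In this subsection only, constants may also depend on $a$. We write $o(W)$ for $o(1)\cdot W$. Let $F=\{a\le\sqrt s\|\boldsymbol X\|\le b\}$. With $\gamma$ from Lemma 12, we prove that

$$\sum_i\mathbb E[\kappa(X_i);F]\le(1-\gamma)T+o(W). \tag{27}$$

Let $F'=\{\sqrt s\|\boldsymbol X\|\ge a/4\}$. By (24) and Markov's inequality, $\Pr F'\lesssim W$. Let $F_i\supseteq F$ be the event that $F$ holds for at least one of the two values of $B_i$. It depends only on $\boldsymbol B_{-i}$, and $\Pr F_i\lesssim W$ by the flip property.

Choose a Lipschitz function $\zeta$ with values in $[0,1]$ that equals $1$ on $[a,b]$ and vanishes outside $[a/2,2]$. Put $\chi_i(\boldsymbol u)=\zeta(\|\boldsymbol u\|)u_i^2/\|\boldsymbol u\|^2$. These functions are Lipschitz and their sum is at most $1$. Let $\mathsf d(\mu\|\mu')$ be the relative entropy between the laws on $\{\pm1\}$ with means $\mu$ and $\mu'$. For each $\boldsymbol y$, weight (7) for the splits $(B_i,\boldsymbol B_{-i})$ by $\chi_i(\sqrt s\,\boldsymbol y)$. This gives

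$$T\ge\sum_i\mathbb E\Big[\chi_i(\sqrt s\boldsymbol Y)\,\mathsf d\big(\mu_i(\boldsymbol Y,\boldsymbol B_{-i})\,\|\,\mu_i(\boldsymbol Y)\big);F_i\Big]. \tag{28}$$

*The demapper behaves as it does for the hypercube.* We claim that

$$\mathbb E\big[\chi_i(\sqrt s\boldsymbol Y)\,|\mu_i(\boldsymbol Y)-\tanh(\sqrt sY_i)|;F_i\big]=o(W). \tag{29}$$

By (26), we may replace $\tanh(\sqrt sY_i)$ with $\mu_i^0(\boldsymbol Y)$. If $\chi_i(\sqrt s\boldsymbol Y)\ne0$, then $\boldsymbol Y\in\mathcal B$, and either $F'$ holds or $\|\boldsymbol Z\|\ge a/(4\sqrt s)$. The latter event is independent of $F_i$ and contributes $o(W)$. It remains to bound

$$\int_{\mathcal B}p_*\,|\mu_i-\mu_i^0|,\qquad p_*(\boldsymbol y)=\mathbb E[\varphi(\boldsymbol y-\boldsymbol X);F'].$$

We may assume $\Pr F'>0$. Divide $\mathcal B$ into three parts.

- Where $p_*\le s\varphi$, the Cauchy–Schwarz inequality and (20) bound the integral by a constant times $\sqrt{sT\Pr F'}\lesssim\sqrt s\,W$.
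- Where $p_*\ge\varphi/s$, we have $p\ge e^{-2}q/s$. Lemma 3(ii) bounds the integral by $O(D/\log(1/s))$.
- Elsewhere, $\log(p_*/\varphi)$ lies in an interval of length $2\log(1/s)$. Apply Lemma 11 to the law of $\boldsymbol X$ given $F'$, with $\rho=a/(4\sqrt s)$. It bounds the integral by $O(\sqrt s\log(1/s))\Pr F'$.

Each bound is $o(W)$, which proves (29).

If $|\mu''|\le\tanh2$, the inequality $\log x\le x-1$ gives $\mathsf d(\mu\|\mu')\ge\mathsf d(\mu\|\mu'')-C|\mu'-\mu''|$ with an absolute constant $C$. By (29), we may therefore replace $\mu_i(\boldsymbol Y)$ with $\tanh(\sqrt sY_i)$ in (28), at a cost of $o(W)$.

*The loss for one pair of symbols.* We next show that, uniformly in $\boldsymbol\beta$,

$$\begin{aligned}&\mathbb E\Big[\chi_i(\sqrt s\boldsymbol Y)\,\mathsf d\big(\mu_i(\boldsymbol Y,\boldsymbol\beta)\,\|\tanh(\sqrt sY_i)\big)\,\Big|\,\boldsymbol B_{-i}=\boldsymbol\beta\Big]\\&\qquad\ge\mathbb E\big[\chi_i(\sqrt s\boldsymbol X)L(\sqrt sX_i)\,\big|\,\boldsymbol B_{-i}=\boldsymbol\beta\big]-o(1).\end{aligned} \tag{30}$$

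The function $\chi_i(\boldsymbol u)L(u_i)$ is Lipschitz, so it suffices to prove (30) with $\boldsymbol Y$ in place of $\boldsymbol X$ on the right. If $H_2(\mu)$ is the entropy of a bit with mean $\mu$, then

$$\mathsf d(\mu\|\tanh u)=\log(2\cosh u)-\mu u-H_2(\mu).$$

Suppose first that $\|\boldsymbol d_i(\boldsymbol\beta)\|>s^{-1/4}$. The divergence is at least $\ell(u)-H_2(\mu)$. The conditional mean of the entropy term is $H(B_i|\boldsymbol Y,\boldsymbol B_{-i}=\boldsymbol\beta)$. The two symbols can be distinguished with error probability at most $\Pr\{Z>s^{-1/4}\}$, so this entropy is $o(1)$ by Fano's inequality.

Suppose instead that $\|\boldsymbol d_i(\boldsymbol\beta)\|\le s^{-1/4}$. The divergence is at least $\log\cosh u-\mu u$. Put $f(\boldsymbol u)=\chi_i(\boldsymbol u)u_i$, which is bounded and Lipschitz. The term $\mu u$ contributes

$$\mathbb E\big[B_if(\sqrt s\boldsymbol Y)\,\big|\,\boldsymbol B_{-i}=\boldsymbol\beta\big]=f\big(\sqrt s\,\boldsymbol c_i(\boldsymbol\beta)\big)\,\mathbb EB_i+O(s^{1/4})=o(1).$$

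This proves (30) in both cases.

Combining (28)–(30), $\Pr F_i\lesssim W$ and $F\subseteq F_i$, we get

$$T\ge\sum_i\mathbb E\big[\chi_i(\sqrt s\boldsymbol X)L(\sqrt sX_i);F\big]-o(W)\ge\frac1{1-\gamma}\sum_i\mathbb E\big[\psi(\sqrt sX_i);F\big]-o(W),$$

where the second step is Lemma 12. The second bound in (10) now gives (27), since $s\Pr F=o(W)$.

### E. Completion of the Proof

Consider the symbols with $\sqrt s\|\boldsymbol X\|<a$. By (10), (24) and (25),

$$\kappa(X_i)\le\frac{s^2}{12}(X_i-\sqrt sB_i)^2(X_i+\sqrt sB_i)^2\lesssim(s^2\Delta_i^2+W)(X_i+\sqrt sB_i)^2.$$

The last factor is at most $2(a^2/s+s)$ for these symbols, and its mean is $O(s)$. Their contribution to $\sum_i\mathbb E\kappa(X_i)$ is therefore at most $C_0(a^2+s)W$, where $C_0$ does not depend on $a$. The symbols with $\sqrt s\|\boldsymbol X\|>b$ contribute at most a constant times $S$, by (10).

Choose $a$ so that $C_0a^2\le\gamma/2$. Insert these two bounds and (27) into (11), and use $T+D=W-S$. For small $s$, we obtain

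$$\mathsf I^{\rm BI}_\Omega-NJ(s)\le-\frac\gamma4W+C_1S \tag{31}$$

with a constant $C_1$.

If $\|\boldsymbol X\|\le t/\sqrt s$ always holds, then $S=0$. In general, apply Lemma 3(iii) with $\bar p=q$, $\rho=b/\sqrt s$ and $1-\eta=t^2/b^2$. It gives $S\lesssim s(D+e^{-t^2/(2s)})$, so $C_1S\le\gamma W/8+e^{-t^2/(2s)}$ for small $s$. Since $W\gtrsim s^3\delta(\Omega)^2$ by (25), both statements of the theorem follow from (31). ∎

## Appendix C: Proof of Theorem 5

Fix $b\in(t_*,t)$, and first let $N=1$. Put

$$A=b/\sqrt s,\qquad\varepsilon=\exp(-A^2/2-A^{3/2}),$$

and define $a>0$ by $(1-\varepsilon)a^2+\varepsilon A^2=s$. Then $0<s-a^2\le\varepsilon A^2/(1-\varepsilon)$ and $aA\to b$.

An equiprobable bit $B_1$ gives the sign of $X$. A second bit $B_2$ selects the amplitude $A$ with probability $\varepsilon$ and the amplitude $a$ otherwise. This is a Gray-labeled, nonequally spaced 4-PAM constellation.

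*The sign bit.* Replacing the true posterior of $B_1$ by that of antipodal signaling with amplitude $a$ gives a lower bound:

$$I(B_1;Y)\ge\mathbb E[aB_1Y-\log\cosh(aY)]=J(a^2)+\varepsilon\big(b-\log\cosh b+o(1)\big).$$

By [14], $J'(u)$ is half the minimum mean square error of estimating an equiprobable bit at SNR $u$. Comparison with the linear estimator gives $J'(u)\le1/(2(1+u))$. Hence

$$J(s)-J(a^2)\le\frac{s-a^2}{2(1+a^2)}\le\varepsilon\Big(\frac{A^2}2-\frac{b^2}2+o(1)\Big).$$

*The amplitude bit.* Let $q_x(y)=\varphi(y)e^{-x^2/2}\cosh(xy)$, so that $p\le q_a+\varepsilon q_A$. Put

$$G=\log\frac{q_A(A+Z)}{q_a(A+Z)}=\frac{a^2-A^2}2+\log\cosh(A^2+AZ)-\log\cosh(aA+aZ).$$

By symmetry,

$$I(B_2;Y)\ge\varepsilon D(q_A\|p)\ge\varepsilon\big(\mathbb EG-\mathbb E\log(1+\varepsilon e^G)\big).$$

Since $\log\cosh u\ge u-\log2$, we have $\mathbb EG\ge A^2/2-\log2-\log\cosh b+o(1)$. Also, $\varepsilon e^G\le\exp(1+A|Z|-A^{3/2})$. Splitting the expectation at $|Z|=\sqrt A/2$ shows that $\mathbb E\log(1+\varepsilon e^G)=o(1)$.

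When the bounds are added, the terms $A^2/2$ cancel, leaving

$$\mathsf I^{\rm BI}_\Omega-J(s)\ge\varepsilon\Big(\frac{b^2}2+b-2\log\cosh b-\log2+o(1)\Big)=\varepsilon\big(\psi(b)-\ell(b)+o(1)\big).$$

Since $t_*<b<t$, the right side exceeds $e^{-t^2/(2s)}$ for small $s$.

For $N>1$, use independent antipodal signaling with amplitude $\sqrt s$ in the other coordinates. This adds $(N-1)J(s)$ to the BICM capacity. The peak energy is $b^2/s+(N-1)s$, which is at most $t^2/s$ for small $s$. ∎
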